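# A short proof of the replica formulas for narrow one-hidden-layer networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The teacher-student model is a standard setting in which the learning curves of neural networks can be computed. For one-hidden-layer networks of width $K$ and input dimension $N$, with $1\ll K\ll N$, Pérez Ortiz et al. obtained replica symmetric formulas for the free entropy and the errors through formal expansions. In this work, we derive these closed forms from one central limit lemma, for all temperatures and regularizations and for generic losses and activations. We then prove that they are exact for the Bayes-optimal committee machine, along every sequence with $K\to\infty$ and $K=o(N)$. The key step is to reveal a random hyperplane containing the teacher's weights, which turns the cavity computation into a maximum entropy inequality. Exactness for all parameters, as originally stated, is false, and we give two counterexamples. We do not determine where it survives outside the Bayes-optimal setting.

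## 1 Introduction and related works

Statistical physics describes a trained network through a few overlaps between its weights and those of the teacher that generated the data. Pérez Ortiz et al. [1] carried out this program for one-hidden-layer networks with $1\ll K\ll N$ and a number of samples proportional to $NK$. Their main result has two parts. The first is a computation, which expresses the replica symmetric (RS) free entropy and the associated errors through six scalars and the kernel of the activation. The second is the prediction that these expressions are the true limits. The first part is obtained by formal expansions, and the second rests on the replica method.

We prove the first part for all parameters, under mild growth conditions. The second part is false in that generality. We prove it in the Bayes-optimal setting, without invoking any previously known replica formula.

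**Related works —** The overlap ansatz for large committees goes back to Schwarze [2], and the reduction to a kernel by the central limit theorem appears in [3]. On the rigorous side, the closest work is by Aubin et al. [5], who extend [4] to prove a Bayes-optimal formula at fixed $K$. They use adaptive interpolation along a matrix-valued path, concentration of the free entropy and of the overlaps, and a technical assumption that the methods of [6] can remove. The outcome is a variational problem over $K\times K$ matrices, whose large-$K$ limit is then taken under the ansatz. To our knowledge, no complete proof of the large-width formula was available. For the related problem of matrix factorization, [7] treats ranks $o(\sqrt{\ln N})$. Overlaps that depend on the readout weights, as in our Theorem 2, were predicted heuristically in [8, 9]. Replica symmetry breaking in empirical risk minimization (ERM) is studied in [10].

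Several of our tools are borrowed. Adding one dimension at a time is the Aizenman–Sims–Starr scheme [11], used for inference in [12]. Adding one sample at a time follows [13]. The single-neuron bound is a Guerra interpolation [14]. Side information of random strength is used as in [15], and the central limit argument is Chatterjee's [16]. We believe that the hyperplane inequality (Lemma 6) is new.

**Our contributions —**

- We derive the RS potential and the test and training errors from a Wishart density and one Gaussian limit (Theorem 1).
- We prove that they are exact for Bayes-optimal learning, including the joint scaling $K=o(N)$ left heuristic in [1] (Theorem 2). The proof needs no adaptive path, no concentration of the free entropy and no ansatz.
- We show that exactness fails at low temperature under the selection rule of [1], and can fail for unequal readouts under any rule (Proposition 3).

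## 2 Setting and main results

### 2.1 Learning problem and statistical physics formulation

The activation $\sigma$ is measurable, of polynomial growth, and not almost everywhere (a.e.) constant. The readouts $A=(A_k)_{k\le K}$ are fixed and known, with
$$\frac1K\sum_kA_k\to\mu_A,\qquad \frac1K\sum_kA_k^2\to\nu_A>0,\qquad \lim_{L\to\infty}\limsup_K\frac1K\sum_kA_k^2\mathbf 1_{|A_k|>L}=0 .$$
This holds almost surely for i.i.d. readouts with a finite nonzero second moment. For a Gaussian vector $Z\in\mathbb R^K$ and weights $W\in\mathbb R^{K\times N}$, put
$$S(Z)=\frac1{\sqrt K}\sum_kA_k\big(\sigma(Z_k)-\mathbb E\sigma(Z_k)\big),\qquad F_W(x)=S(Wx/\sqrt N),\qquad x\sim\mathcal N(0,I_N).$$
The centering is done at fixed weights and plays the role of the bias in [1].

The teacher $W^\star$ has i.i.d. standard Gaussian entries. The dataset $\mathcal D$ consists of $P$ independent inputs $x_\mu$ with labels $y_\mu=f(F_{W^\star}(x_\mu)+\sqrt\Delta z_\mu)$, where $z_\mu\sim\mathcal N(0,1)$ and $P/(NK)\to\tilde\alpha\in(0,\infty)$. For $\beta,\lambda>0$, the Gibbs measure has partition function
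$$\mathcal Z_\beta=\int e^{-\beta\mathcal L(W)}dW,\qquad \mathcal L(W)=\sum_{\mu\le P}\ell(y_\mu,F_W(x_\mu))+\frac\lambda2\|W\|_F^2 .$$
The student's output function is absorbed in $\ell$. We assume that $f$ and $(t,u)\mapsto\ell(f(t),u)$ are a.e. continuous, with $|f(t)|\le C(1+|t|)$ and $0\le\ell(f(t),u)\le C(1+t^2+u^2)$. This covers regression and classification with the square, hinge and error-counting losses.

The free entropy is $\mathbb E\ln\mathcal Z_\beta/(NK)$. The test error is $\epsilon_g(W)=\mathbb E_{x,y}(f(F_W(x))-y)^2$, and $\epsilon_{\rm Gibbs}$ is its average over the data and the Gibbs measure. (For classification, [1] divides both by 4.) We write $\|\cdot\|$ for the operator norm and $M^{\circ j}$ for the entrywise $j$-th power.

### 2.2 Main results: free entropy, test and training errors

**Replica symmetric potential —** Let $m=m_dI+(m_a/K)\mathbf 1\mathbf 1^\top$, and define $q,v$ likewise, with $v\succ0$ and $q\succeq m^2$. The entropic potential is
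$$\mathcal G_{SI}=(K-1)\,\Sigma(m_d,q_d,v_d)+\Sigma(m_d+m_a,\,q_d+q_a,\,v_d+v_a),$$
where, for scalar arguments,
$$\Sigma(m,q,v)=\tfrac12\Big[1+\ln(2\pi v)+\frac{q-m^2}{v}-\beta\lambda(q+v)\Big].$$
Let $(T,\Omega)$ be centered Gaussian vectors with covariances $I$ and $q$ and cross-covariance $m$. Let $Z=\Omega+v^{1/2}\zeta$, with $\zeta$ an independent standard Gaussian vector. The energetic potential is
$$\mathcal G_E=\mathbb E\ln Z_S,\qquad Z_S=\mathbb E_\zeta\exp\big[-\beta\ell\big(f(S(T)+\sqrt\Delta z),S(Z)\big)\big].$$
The RS potential of [1] is $\Phi^{\rm RS}_K=\mathcal G_{SI}/K+\tilde\alpha\,\mathcal G_E$.

**Large width —** Let $c_j(r)$ be the coefficients of $\sigma(\sqrt r\,\cdot)$ in the orthonormal Hermite basis. Define
$$b_{r,r'}=\frac{c_1(r)c_1(r')}{\sqrt{rr'}},\qquad g_{r,r'}(z)=\sum_{j\ge2}c_j(r)c_j(r')\Big(\frac z{\sqrt{rr'}}\Big)^j,$$
$$\mathcal E(r,r',z_d,z_a)=\nu_A\,g_{r,r'}(z_d)+b_{r,r'}\,(\nu_Az_d+\mu_A^2z_a).\tag{1}$$
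Put $\rho=\mathcal E(1,1,1,0)>0$ and $r=q_d+v_d$. Let $(t,\omega)$ be a centered Gaussian pair and $s=\omega+\sqrt V\zeta$, where $\zeta$ is now an independent scalar standard Gaussian. Their law is fixed by
$$\mathbb Et^2=\rho+\Delta,\quad \mathbb Et\omega=\mathcal E(1,r,m_d,m_a),\quad \mathbb E\omega^2=\mathcal E(r,r,q_d,q_a),\quad \mathbb Es^2=\mathcal E(r,r,r,q_a+v_a).$$

**Theorem 1 (closed forms).** *The following hold for all $\beta,\lambda,\ell$ and $m,q,v$ as above.*

*(a) Fix $K$ and an integer $n\geq1$. Write $\mathbb E\mathcal Z_\beta^n$ as an integral over the overlap matrix of the teacher and $n$ students. At the RS matrix with blocks $I$, $m$ and $q+\delta_{aa'}v$, the integrand is $e^{N\phi(n)+o(N)}$, where*
$$\phi(n)=\frac n2\big[K\ln(2\pi e)-\beta\lambda\operatorname{tr}(q+v)\big]+\frac{n-1}2\ln\det v+\frac12\ln\det\big(v+n(q-m^2)\big)+\tilde\alpha K\ln\mathbb EZ_S^n .$$
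*As a function of real $n\ge0$, it satisfies $\phi(0)=0$ and $\phi'(0^+)=K\Phi^{\rm RS}_K$.*

*(b) As $K\to\infty$,*
$$\mathcal G_E\to\mathcal G_E^\infty:=\mathbb E\ln\mathbb E_\zeta e^{-\beta\ell(f(t),s)},\qquad \Phi_K^{\rm RS}\to\Phi^{\rm RS}_\infty:=\Sigma(m_d,q_d,v_d)+\tilde\alpha\,\mathcal G^\infty_E .$$
*The RS training error $-\partial_\beta\mathcal G_E$ converges to $-\partial_\beta\mathcal G^\infty_E$.*

*(c) Let $K\to\infty$. Suppose that $W^\star W^{\star\top}/N$, $W^\star W^\top/N$ and $WW^\top/N$ are within $o(1)$ of $I$, $m$ and $q+v$ in operator norm. Then $\epsilon_g(W)\to\mathbb E(f(t)-f(s))^2$. This also holds for $v=0$, as in ERM, provided $r>0$ and $\mathbb Es^2>0$.*

In the kernel notation of [1], formula (1) reads
$$\nu_A[\mathcal K_0(r,r',z_d)-\mathcal K_0(r,r',0)]+\mu_A^2z_a\mathcal K_1(r,r',0)/(rr').$$
The main text of [1] prints a minus sign before the last term; the case $\sigma(x)=x$ confirms the plus sign. It also weights $\mathcal K_0(r,r',0)$ by $\mu_A^2$, which agrees with exact centering when the readouts are constant. Our $\mathcal G_{SI}$ is the version given in its supplement.

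**Bayes-optimal learning —** Suppose that $\beta\lambda=1$ and that $e^{-\beta\ell(y,u)}$ is proportional to the likelihood of $y$. Noiseless classification is included by taking this weight to be an indicator. The Gibbs measure is then the posterior, and Bayes' rule gives
$$\mathbb E\ln\mathcal Z_\beta=\tfrac{NK}2\ln2\pi-P\beta\,\mathbb E\ell(y,F_{W^\star}(x))-I(W^\star;\mathcal D).\tag{2}$$
Write $g=g_{1,1}$ and $c_j=c_j(1)$. With $\xi,\zeta,z$ independent standard Gaussians, set
$$h(q)=-\frac{q+\ln(1-q)}2=\sum_{j\ge2}\frac{q^j}{2j},\qquad J(V)=I\big(\zeta\,;f(\sqrt{\rho-V}\,\xi+\sqrt V\zeta+\sqrt\Delta z)\,\big|\,\xi\big),$$
and put $J(V)=J(\rho)$ for $V>\rho$. In regression, $J(V)=\frac12\ln(1+V/\Delta)$ on $[0,\rho]$. Finally, let
$$V_{\mathbf q}=\frac1K\sum_kA_k^2\big(g(1)-g(q_k)\big),\qquad \Lambda(n,p)=\min_{\mathbf q\in[0,1)^K}\Big\{n\sum_kh(q_k)+pJ(V_{\mathbf q})\Big\}.$$

**Theorem 2 (exactness).** *Assume that $f$ is not a.e. constant, and that $\Delta>0$ or $f=\operatorname{sign}$. Let $K\to\infty$ and $K/N\to0$.*

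*(a) We have $I(W^\star;\mathcal D)=\Lambda(N,P)+o(NK)$. If $A_k\equiv1$, then*
$$\frac{I(W^\star;\mathcal D)}{NK}\to\min_{0\le q<1}i(q),\qquad i(q)=h(q)+\tilde\alpha J\big(g(1)-g(q)\big).$$

*(b) Let $A_k\equiv1$, and suppose that $i$ has a unique minimizer $q^*$. This holds for all but countably many $\tilde\alpha$. Put $V^*=g(1)-g(q^*)$. Then the Gibbs error of the posterior converges to $\mathbb E(f(t)-f(s))^2$, where $(t,s)$ is centered Gaussian with*
$$\mathbb Et^2=\rho+\Delta,\qquad\mathbb Es^2=\rho,\qquad\mathbb Ets=\rho-V^*.$$

*(c) In the setting of (b), draw $W$ from the posterior given $\mathcal D$ and the side information of Section C.2, which carries $o(NK)$ nats. Then, in probability,*
$$\frac1K\Big\|\frac{W^\star W^\top}N-q^*I\Big\|_F^2\to0,\qquad\text{and, if }c_1\neq0,\qquad \frac{\mathbf 1^\top W^\star W^\top\mathbf 1}{NK}\to1 .$$

Some side information is needed in (c), because the posterior is invariant under permutations of the hidden units. The theorem holds along every sequence with $K=o(N)$, so it includes the order of limits used in [1].

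To compare with Theorem 1, take $A_k\equiv1$ and impose the Nishimori conditions $m=q$ and $v=I-q$. Then
$$\Sigma=\tfrac12\ln2\pi-h(q_d),\qquad \mathcal G_E^\infty=-\beta\,\mathbb E\ell-J(V),\qquad V=g(1)-g(q_d)+c_1^2(1-q_d-q_a),$$
where $\mathbb E\ell$ is the teacher's limiting loss. By (2), the free entropy therefore converges to the supremum of $\Phi^{\rm RS}_\infty$ over these parameters. It is approached at $q_d=q^*$ and $q_a\uparrow1-q^*$, which is the Bayes-optimal solution of [1]. By Bayes' rule, both the limiting training error and its RS prediction equal $\mathbb E\ell$.

## 3 Range of validity

The general prediction of [1] selects the stationary point with the largest RS potential, and reads the free entropy, overlaps and errors from it. This cannot hold for all parameters.

**Proposition 3.** *Consider regression with $\ell(y,u)=(y-u)^2/2$ and $\Delta>0$.*

*(a) Let $\sigma(x)=|x|$ and $A_k\equiv1$, and fix $\tilde\alpha$ and $\lambda$. For large $\beta$, the potential $\Phi^{\rm RS}_\infty$ has a stationary point on the permutation-symmetric branch $m_d=q_d=0$ with value at least $-C\sqrt\beta$. Yet, for all $N$ and $K$,*
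$$\frac{\mathbb E\ln\mathcal Z_\beta}{NK}\le\frac12\ln\frac{4\pi}{\beta\lambda}-\frac P{NK}\,\frac{\beta\Delta}{2+16/\lambda}.$$

*(b) Suppose that $g(1)>0$, that half of the readouts equal $0$ and the others $\sqrt2$, and that learning is Bayes-optimal. For large $\tilde\alpha$, no choice of the six parameters gives both the true overlaps and the true Gibbs error.*

## 4 Discussion and conclusion

The two terms of the Bayes-optimal formula have direct meanings. The term $J$ is the information in one more sample. The term $h$ is the information, per hidden unit, that the data carry about a random direction orthogonal to the teacher. Both are bounded below in terms of the same random overlap matrix. The lower bound can thus be minimized separately for each dataset, and concentration of the overlap over datasets is a consequence of the formula.

The argument uses rotation invariance of the prior, and it excludes noiseless regression, where the mutual information is infinite. Outside the Bayes-optimal setting, and for ERM in particular, we have proved the closed forms but not that any branch is exact. Proposition 3(a) leaves open whether another selection rule works in part of the phase diagram.

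---

# Supplementary Material

## A Replica analysis

*Proof of Theorem 1(a).* Stack the teacher and the $n$ students into $X\in\mathbb R^{D\times N}$, with $D=(n+1)K$, and let $\mathsf Q=XX^\top/N$. By the Wishart formula and Stirling's formula, the image of Lebesgue measure has density
$$\frac{(\pi N)^{DN/2}}{\Gamma_D(N/2)}(\det\mathsf Q)^{(N-D-1)/2}=\big((2\pi e)^D\det\mathsf Q\big)^{N/2}e^{o(N)}.$$
At the RS matrix, the Schur complement of the teacher block is $I_n\otimes v+\mathbf 1\mathbf 1^\top\otimes(q-m^2)$. Hence $\det\mathsf Q=(\det v)^{n-1}\det(v+n(q-m^2))$.

The teacher's density contributes $(2\pi e)^{-NK/2}$, and the regularization contributes $e^{-Nn\beta\lambda\operatorname{tr}(q+v)/2}$. Given $X$, the samples are independent and their preactivations have law $\mathcal N(0,\mathsf Q)$, so they contribute $(\mathbb EZ_S^n)^P$. The product of these factors gives $\phi(n)$.

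By monotone convergence, $\ln\mathbb EZ_S^n$ has right derivative $\mathcal G_E$ at $0$. The other terms have derivative
$$\tfrac12\big[K\ln(2\pi e)-\beta\lambda\operatorname{tr}(q+v)+\ln\det v+\operatorname{tr}v^{-1}(q-m^2)\big].$$
This equals $\mathcal G_{SI}$, because $m,q,v$ act as scalars on $\mathbf 1$ and on $\mathbf 1^\perp$. ∎

## B The limit of many hidden units

### B.1 Gaussian limit

**Lemma 1.** *Let $Z^1,\dots,Z^n\in\mathbb R^K$ be centered and jointly Gaussian, with $n$ fixed and $K\to\infty$. Suppose that their covariances are bounded in operator norm and that $\max_k|\mathbb E(Z^a_k)^2-r_a|\to0$, where $r_a>0$.*

*(i) Every fixed linear combination $X$ of the $S(Z^a)$ satisfies $\mathbb Ee^{iX}-e^{-\mathbb EX^2/2}\to0$.*

*(ii) Let $Q=\mathbb EZ^1Z^{2\top}$, where $Z^1=Z^2$ is allowed. If $\|Q-Q^0\|_F^2=o(K)$ and $\|Q^0\|\le\sqrt{r_1r_2}$, then*
$$\mathbb ES(Z^1)S(Z^2)=b_{r_1,r_2}\frac{A^\top QA}K+\frac1K\sum_{k,l}A_kA_l\,g_{r_1,r_2}(Q^0_{kl})+o(1).$$

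*Proof.* We use two bounds of Schur: $\|R^{\circ j}\|\le\|R\|$ for a correlation matrix $R$, and entrywise powers of a contraction are contractions. Suppose that $Y$ has standard Gaussian coordinates with correlation matrix $R$. The Hermite expansion and the first bound give
$$\operatorname{Var}\sum_k\varphi_k(Y_k)\le\|R\|\sum_k\operatorname{Var}\varphi_k(Y_k).\tag{3}$$
The map $r\mapsto\sigma(\sqrt r\,\cdot)$ is continuous from $(0,\infty)$ into Gaussian $L^2$. To see this, approximate $\sigma$ by bounded continuous functions in $L^2$ of a wider Gaussian.

Let $\hat Z^a_k$ be $Z^a_k$ divided by its standard deviation. By (3), at an arbitrarily small cost in $L^2$ we may set the large readouts to zero and replace $\sigma(Z^a_k)$ by $\sigma_a(\hat Z_k^a)$, where $\sigma_a$ is a fixed $L^2$ approximation of $\sigma(\sqrt{r_a}\,\cdot)$. By the second Schur bound, the right side of (ii) also changes arbitrarily little.

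For (ii), take polynomial $\sigma_a$, with Hermite coefficients $c_{a,j}$. The covariance is then the finite sum $\sum_{j\geq1}c_{1,j}c_{2,j}A^\top\hat Q^{\circ j}A/K$, where $\hat Q=\mathbb E\hat Z^1\hat Z^{2\top}$. We have $\|\hat Q-Q/\sqrt{r_1r_2}\|\to0$, which settles the term $j=1$. For $j\ge2$, use $|x^j-y^j|\le j|x-y|(|x|+|y|)$ on $[-1,1]$. By Cauchy–Schwarz, replacing $\hat Q$ by $Q^0/\sqrt{r_1r_2}$ costs $K^{-1}\,o(\sqrt K)\,O(\sqrt K)=o(1)$.

For (i), take smooth compactly supported $\sigma_a$. As a function of an underlying standard Gaussian vector $x$, the variable $X$ has $|\nabla X|\le C$ and $\|\nabla^2X\|\le C/\sqrt K$. Gaussian integration by parts gives $\mathbb EX\varphi(X)=\mathbb E\Gamma\varphi'(X)$, where
$$\Gamma(x)=\int_0^1\nabla X(x)\cdot\mathbb E_{x'}\nabla X\big(\theta x+\sqrt{1-\theta^2}\,x'\big)\,d\theta$$
and $x'$ is an independent copy of $x$. Thus $\mathbb E\Gamma=\mathbb EX^2$, and the Poincaré inequality gives $\operatorname{Var}\Gamma\le\mathbb E|\nabla\Gamma|^2\le C/K$. So $\chi(u)=\mathbb Ee^{iuX}$ satisfies $\chi'(u)=-u\,\mathbb EX^2\,\chi(u)+O(K^{-1/2})$ on $[0,1]$. Integrating proves (i). ∎

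The next lemma is the usual passage from replicas to conditional laws.

**Lemma 2.** *Let $t_K$ be a real random variable and $\mu_K$ a random probability measure on $\mathbb R$. Given both, let $s_K^1,s_K^2,\dots$ be i.i.d. with law $\mu_K$. Define $t,\mu,s^a$ likewise. Suppose that $(t_K,s^1_K,\dots,s_K^n)\to(t,s^1,\dots,s^n)$ in law and with second moments, for every $n$. Then there is a coupling under which $(t_K,\mu_K)\to(t,\mu)$ almost surely, in the weak topology, and $t_K^2+\int u^2d\mu_K\to t^2+\int u^2d\mu$ in $L^1$.*

*Proof.* The second moments give tightness of $(t_K,\mu_K)$. The expectations of $\varphi_0(t)\prod_a\int\varphi_a\,d\mu$, for bounded continuous $\varphi_a$, determine the law of $(t,\mu)$. They converge by hypothesis. Skorokhod's theorem now gives the coupling.

Almost surely, the lower limit of $t_K^2+\int u^2d\mu_K$ is at least $t^2+\int u^2d\mu$. Since the expectations converge, the convergence holds in $L^1$. ∎

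### B.2 Energetic potential and errors

*Proof of Theorem 1(b).* Apply Lemma 1 to $T$ and to $Z^a=\Omega+v^{1/2}\zeta^a$, with independent $\zeta^a$. Every covariance block has the form $Q=z_dI+(z_a/K)\mathbf 1\mathbf 1^\top$. Take $Q^0=z_dI$, and note that $A^\top QA/K\to\nu_Az_d+\mu_A^2z_a$. The limiting covariances are then given by (1).

Thus $t_K=S(T)+\sqrt\Delta z$ and the $S(Z^a)$ converge jointly, with second moments, to $t$ and to copies of $s$ that are independent given $(t,\omega)$. Here
$$V=\nu_A\big(g_{r,r}(r)-g_{r,r}(q_d)\big)+b_{r,r}\lim_K A^\top vA/K>0,$$
because $v\succ0$ and $\sigma$ is not constant.

By Lemma 2, the conditional law $\mu_K$ of $S(Z)$ given $\Omega$ converges to $\mathcal N(\omega,V)$, jointly with $t_K$. The pair $(t,s)$ has a density, so it avoids the discontinuities of the loss. Hence $Z_S=\int e^{-\beta\ell(f(t_K),u)}d\mu_K(u)$ converges almost surely to $\mathbb E_\zeta e^{-\beta\ell(f(t),s)}>0$. Jensen's inequality gives
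$$0\le-\ln Z_S\le C\beta\Big(1+t_K^2+\int u^2d\mu_K\Big),$$
and the right side is uniformly integrable. So $\mathcal G_E\to\mathcal G^\infty_E$. These functions are convex and differentiable in $\beta>0$, so their derivatives converge too. ∎

*Proof of Theorem 1(c).* Apply Lemma 1 in the same way to $W^\star x/\sqrt N$ and $Wx/\sqrt N$. The pair $(F_{W^\star}(x)+\sqrt\Delta z,F_W(x))$ converges to $(t,s)$ in law and with second moments. The claim follows because $f$ is a.e. continuous and grows at most linearly. ∎

## C The Bayes-optimal free entropy

Sections C and D assume the hypotheses of Theorem 2. From now on, $n$ denotes a dimension.

We use two identities from [17]. Suppose that the observations of a signal include $\sqrt\tau X$ plus independent white noise, where $X$ is a function of the signal. Let $\mathsf C$ be the posterior covariance of $X$, and let $I$ be the total information on the signal. Then
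$$\partial_\tau I=\tfrac12\mathbb E\operatorname{tr}\mathsf C,\qquad\partial_\tau\mathbb E\operatorname{tr}\mathsf C=-\mathbb E\|\mathsf C\|_F^2.\tag{4}$$
The first holds for square-integrable $X$ in a separable Hilbert space. We need the second only for bounded finite-dimensional $X$.

### C.1 The output channel

For $U\sim\mu$, let $\mathcal I(\mu)=I(U;f(U+\sqrt\Delta z))$. This is at most $\int u^2d\mu/(2\Delta)$, and at most $\ln2$ for binary labels. Properties of the following kind are familiar from [4].

**Lemma 3.** *If $\mu_K\to\mu$ weakly and with second moments, and $\mu(\{0\})=0$, then $\mathcal I(\mu_K)\to\mathcal I(\mu)$. The function $J$ is continuous and concave, and it is strictly increasing on $[0,\rho]$.*

*Proof.* For $\Delta=0$ and $f=\operatorname{sign}$, the quantity $\mathcal I(\mu)$ is the entropy of the sign of $U$, and continuity is clear.

Let $\Delta>0$. The joint law of $U$ and the label converges weakly, so $\liminf\mathcal I(\mu_K)\ge\mathcal I(\mu)$ by lower semicontinuity of relative entropy. For the other direction, write
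$$\mathcal I(\mu)=\int\mathrm{KL}(\mathsf P_u\|\mathsf P_0)\,d\mu(u)-\mathrm{KL}(\mathsf P_\mu\|\mathsf P_0),$$
where $\mathsf P_u$ is the law of the label given $U=u$ and $\mathsf P_\mu$ is its mixture. The last divergence is lower semicontinuous in $\mu$. The integrand is at most $u^2/(2\Delta)$. It is continuous because $d\mathsf P_u/d\mathsf P_0$ is a conditional expectation of $e^{uz/\sqrt\Delta-u^2/(2\Delta)}$, and so is continuous in $L^2(\mathsf P_0)$. This gives $\limsup\mathcal I(\mu_K)\le\mathcal I(\mu)$.

Continuity of $J(V)=\mathbb E\,\mathcal I(\mathcal N(\sqrt{\rho-V}\xi,V))$ follows by dominated convergence. Next, let $X$ be a Brownian motion and $Y=f(X_\rho+\sqrt\Delta z)$. Then $J(V)=I(X_\rho;Y)-I(X_{\rho-V};Y)$. Split $X_\rho$ into increments $D_1,D_2,\dots$ over equal time steps. They are independent, and exchangeable given $Y$, so $I(D_k;Y\mid D_{<k})=I(D_k;Y,D_{<k})$ is nondecreasing in $k$. Hence $\tau\mapsto I(X_\tau;Y)$ is convex and nondecreasing, and $J$ is concave and nondecreasing.

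If $J$ were not strictly increasing, $Y$ would be independent of some $X_\tau$ with $\tau>0$. Gaussian convolution is injective, so $f$ would be a.e. constant. ∎

### C.2 Side information

Write $W^\star=\sqrt N\,G^{1/2}O$, where $G=W^\star W^{\star\top}/N$. The matrix $O$ is independent of $G$ and uniform among matrices with orthonormal rows. Since $K/N\to0$, the standard bound on the singular values of a Gaussian matrix gives $\|G-I\|\to0$ in probability.

For $K\le n\le N$, define the *model in dimension $n$* as follows. The unknown is $\Theta=(G,O)$, where $G$ keeps the law above and $O$ is an independent uniform $K\times n$ matrix with orthonormal rows. A sample consists of $x\sim\mathcal N(0,I_n)$ and $y=f(U+\sqrt\Delta z)$, where $U=S(G^{1/2}Ox)$. The *side information* is the pair
$$(\eta,\ \sqrt\eta\,O+\Xi),$$
where $\eta$ is uniform on $[0,\sqrt{NK}]$ and $\Xi$ is a standard Gaussian matrix, both independent of everything else.

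Let $\mathsf I(n,p)$ be the information on $\Theta$ in $p$ samples and the side information. By (4),
$$0\le\mathsf I(N,P)-I(W^\star;\mathcal D)\le K\sqrt{NK}/2=o(NK).\tag{5}$$

Let $\mathcal F$ consist of the side information and any other observations of $\Theta$. Write $\langle\cdot\rangle$ for the posterior average given $\mathcal F$, and use superscripts for independent posterior samples. Put
$$M=\langle O\rangle\langle O\rangle^\top,\qquad\Pi=\langle O^\top O\rangle,\qquad Q=O^1O^{2\top}.$$
Then $0\preceq M\preceq I$, $\ \langle O\rangle^\top\langle O\rangle\preceq\Pi\preceq I$, and $\operatorname{tr}\Pi=K$.

**Lemma 4.** *For every $K\geq 1$ and every unit vector $a\in\mathbb R^K$,*
$$\mathbb E\|Q-M\|_F^2\le2K(K/N)^{1/4},\qquad\mathbb E\big(a^\top(Q-M)a\big)^2\le2(K/N)^{1/4}.$$

*Proof.* Let $\mathsf C$ be the posterior covariance of $O\in\mathbb R^{Kn}$. Since $\operatorname{tr}\mathsf C\le K$, integrating (4) over $\eta$ gives $\mathbb E\|\mathsf C\|_F^2\le\sqrt{K/N}$.

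Put $\tilde O=O-\langle O\rangle$. Then $Q-M=\tilde O^1O^{2\top}+\langle O\rangle\tilde O^{2\top}$, and the two terms are uncorrelated. Therefore $\langle(a^\top(Q-M)a)^2\rangle\le2\|\mathsf C\|$, and
$$\langle\|Q-M\|_F^2\rangle\le2\operatorname{tr}\big(\langle\tilde O^\top\tilde O\rangle\Pi\big)\le2\sqrt K\|\mathsf C\|_F\cdot\sqrt K .$$
The last step uses that $\langle\tilde O^\top\tilde O\rangle$ is the sum of the $K$ diagonal blocks of $\mathsf C$, and that $\|\Pi\|_F^2\le K$. ∎

### C.3 Adding a sample

Define the random variable
$$V_M=\frac1K\sum_{j\ge1}c_j^2\,A^\top(I-M^{\circ j})A\ \in[0,\rho+o(1)].$$

**Lemma 5.** *For a fresh sample $(x,y)$, uniformly in $n$ and $\mathcal F$,*
$$I(\Theta;y\mid x,\mathcal F)=\mathbb EJ(V_M)+o(1),\qquad\mathbb E\operatorname{Var}(U\mid x,\mathcal F)=\mathbb EV_M+o(1).$$
*If $V_M\to V$ in law, the outputs $U^a$ of posterior samples at $x$ converge jointly, with second moments, to $\sqrt{\rho-V}\xi+\sqrt V\zeta^a$. Here $\xi$ and the $\zeta^a$ are independent standard Gaussians, independent of $V$.*

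*Proof.* We first check that $\mathbb EU^2\to\rho$. The law of $U$ does not depend on $n$, so take $n=N$ and expand $\mathbb EF_{W^\star}(x)^2$ over pairs of hidden units. The diagonal terms give $\rho+o(1)$. The cosine between two distinct rows is independent of their norms, with mean $0$ and variance $1/N$. By the Hermite expansion, the off-diagonal terms therefore sum to $O(K/N)$.

Take any sequence of choices of $(n,\mathcal F)$, and pass to a subsequence along which $V_M\to V$ in law. Each $G^a$ has the law of $G$, so $\|G^a-I\|\to0$ in probability. Condition on $\mathcal F$ and on the posterior samples, and apply Lemma 1 to $Z^a=(G^a)^{1/2}O^ax$. Use $Q^0=I$ for the variances and $Q^0=M$ for the covariances. The hypotheses hold in probability by Lemma 4, and so do the conclusions. We obtain
$$\mathbb E_x(U^a)^2=\rho+o(1),\qquad\mathbb E_xU^aU^{a'}=\rho-V_M+o(1)\quad(a\neq a'),$$
together with asymptotic Gaussianity. This proves the last assertion.

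The variance formula follows from $\mathbb E\operatorname{Var}(U\mid x,\mathcal F)=\frac12\mathbb E(U^1-U^2)^2$. By Lemma 2, the law $\mu_K$ of $U$ given $(x,\mathcal F)$ converges to $\mathcal N(\sqrt{\rho-V}\xi,V)$, and its second moment converges in $L^1$. Lemma 3 and uniform integrability then give $I(\Theta;y\mid x,\mathcal F)=\mathbb E\,\mathcal I(\mu_K)\to\mathbb EJ(V)$. ∎

In particular, the increments $\delta(n,p)=\mathsf I(n,p+1)-\mathsf I(n,p)$ are uniformly bounded. They are nonincreasing in $p$, because the samples are i.i.d. given $\Theta$.

### C.4 Adding a dimension

**Lemma 6 (hyperplane inequality).** *Let $n\ge2K$ and $1\le d\le n-K$. With $M$ computed in dimension $n$ from $p$ samples and the side information,*
$$\mathsf I(n,p)-\mathsf I(n-d,p)\ \ge\ d\Big(\mathbb E\operatorname{tr}h(M)-\frac{K^2}{2n}\Big).$$

*Proof.* Draw independent standard Gaussian vectors $u=(u_1,\dots,u_d)$ in $\mathbb R^n$. Then draw $O$ uniformly among the matrices whose rows are orthonormal and orthogonal to every $u_i$. By rotation invariance, $O$ is still uniform. Generate the observations $\mathcal F$ from $\Theta=(G,O)$ as usual.

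Given $u$, the components of the inputs and of $\Xi$ along $u$ are pure noise. What remains is exactly the model in dimension $n-d$. Since $u\to\Theta\to\mathcal F$ is a Markov chain,
$$\mathsf I(n,p)-\mathsf I(n-d,p)=I(\Theta;\mathcal F)-I(\Theta;\mathcal F\mid u)=I(u;\mathcal F)\ge d\,I(u_1;\mathcal F).$$
The last step uses the independence of the $u_i$.

Given $\Theta$, the vector $u_1$ is isotropic in the kernel of $O$, with mean squared norm $n$. Hence
$$\mathbb E[u_1u_1^\top\mid\mathcal F]=\frac n{n-K}(I-\Pi).$$
The Gaussian maximizes entropy at given second moments, and $u_1$ is standard Gaussian. Using $\operatorname{tr}\Pi=K$, we get
$$I(u_1;\mathcal F)\ge-\frac12\mathbb E\ln\det\Big(\frac n{n-K}(I-\Pi)\Big)=\mathbb E\operatorname{tr}h(\Pi)-n\,h(K/n).$$
Finally, $h(t)\le t^2/2$ for $t\le1/2$. Also $\operatorname{tr}h(\Pi)\ge\operatorname{tr}h(M)$, because $\Pi\succeq\langle O\rangle^\top\langle O\rangle$ and the latter matrix has the same nonzero eigenvalues as $M$. ∎

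The next lemma replaces the ansatz on the overlap matrix.

**Lemma 7.** *Let $0\preceq M\prec I$, and let $q_k=\sqrt{(M^2)_{kk}}$ be the norm of its $k$-th row. Then*
$$\operatorname{tr}h(M)\ge\sum_kh(q_k)+\frac18\sum_{k\ne l}(M^2)_{kl}^2,\qquad V_M\ge V_{\mathbf q}+\frac{c_1^2}KA^\top(I-M)A .$$

*Proof.* For $j\ge2$, Jensen's inequality for the spectral measure gives $(M^j)_{kk}\ge q_k^j$. For $j=4$, we have exactly $\operatorname{tr}M^4=\sum_kq_k^4+\sum_{k\ne l}(M^2)^2_{kl}$. Summing the series of $h$ proves the first bound. The second follows from
$$A^\top M^{\circ j}A\le\sum_kA_k^2\sum_l|M_{kl}|^j\le\sum_kA_k^2q_k^j\qquad(j\ge2).\qquad∎$$

Since $\mathsf I(n,p)$ is finite, Lemma 6 shows that $M\prec I$ almost surely, so Lemma 7 applies.

### C.5 Lower bound

We show that, uniformly for $N/2\le n_0\le N$ and $p\le P$,
$$\mathsf I(n_0,p)\ge\Lambda(n_0,p)-o(NK).\tag{6}$$
At each step we add one dimension and $B=\lfloor p/n_0\rfloor=O(K)$ samples. Put $p_n=Bn+\theta$, with $\theta$ uniform on $\{0,\dots,N-1\}$. For $2K\le n\le n_0$,
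$$\mathsf I(n,p_{n+1})-\mathsf I(n-1,p_n)=\big[\mathsf I(n,p_n)-\mathsf I(n-1,p_n)\big]+\sum_{0\le j<B}\delta(n,p_n+j).$$
Since $\delta$ is bounded, a shift by $j$ changes its average over $\theta$ by $O(j/N)$. On average, the last sum is therefore $B\,\delta(n,p_n)+o(K)$.

Lemmas 5 and 6 now apply with the same matrix $M$. The averaged increment is at least
$$\mathbb E\big[\operatorname{tr}h(M)+BJ(V_M)\big]-\frac{K^2}{2n}-o(K).$$
By Lemma 7, the quantity in brackets is at least $\Lambda(1,B)$ for every realization of $M$.

Sum over $n$. The increments telescope, and the errors add up to $O(K^2\ln(N/K))+o(NK)=o(NK)$. Also $(n_0-2K)\Lambda(1,B)=\Lambda(n_0,p)-O(N+K^2)$. Finally $p_{n_0+1}\le p+O(N)$, and these extra samples carry $O(N)$ nats. This proves (6).

### C.6 Upper bound

We trade the samples for a Gaussian observation of the teacher's function, and then treat the hidden units separately. For $w\sim\mathcal N(0,I_N)$, let $\psi_w$ be the part of Hermite degree at least two of $x\mapsto\sigma(w\cdot x/\sqrt N)$. It lies in the Hilbert space $\mathcal H=L^2(\mathcal N(0,I_N))$.

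**Lemma 8 (one hidden unit).** *Uniformly for $\gamma\geq0$ in bounded sets,*
$$\frac1NI\big(w;\sqrt{2N\gamma}\,\psi_w+\text{white noise}\big)\le\min_{0\le q<1}\big\{h(q)+\gamma(g(1)-g(q))\big\}+o(1).$$
*For every $\gamma$, the left side is at most $C\gamma$.*

*Proof.* The last claim follows from (4). Let $q$ be a minimizer, and put $\hat q=q/(1-q)$. Then $\hat q=2\gamma g'(q)$, also when $q=0$. Moreover $\hat q$ is bounded, since $h(q)\le\gamma g(1)$.

For $\theta\in[0,1]$, observe $\sqrt{2N\theta\gamma}\,\psi_w$ and $\sqrt{(1-\theta)\hat q}\,w$ in independent white noises. Add the side information for $K=1$, with $O=w/|w|$. Let $N\iota(\theta)$ be the information on $w$. Then $\iota(0)\le\frac12\ln(1+\hat q)+o(1)$.

Let $Q$ be the cosine between two posterior samples. Their squared norms divided by $N$ tend to $1$ in every $L^p$, so (4) gives
$$\iota'(\theta)=\gamma\,\mathbb E\big[g(1)-g(Q)-g'(q)(1-Q)\big]+o(1).$$
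By Lemma 4 with $K=1$, we may replace $Q$ by $M\in[0,1]$. Since $g$ is convex on $[0,1]$,
$$\iota'(\theta)\le\gamma\big(g(1)-g(q)\big)-\tfrac12\hat q(1-q)+o(1).$$
Integrate, and use $\frac12\ln(1+\hat q)-\frac12\hat q(1-q)=h(q)$. ∎

**Removing the samples.** Let $\mathbf q$ attain $\Lambda(N,P)$, and fix $\varepsilon>0$. A supporting line of $J$ at $V_{\mathbf q}+\varepsilon$ has slope $\kappa\in[0,J(\rho)/\varepsilon]$, and it gives
$$J(V)\le J_0+\kappa V\quad(V\geq0),\qquad J_0=J(V_{\mathbf q}+\varepsilon)-\kappa V_{\mathbf q}.$$
Let $Y_\tau$ be $\sqrt\tau F_{W^\star}$ plus white noise on $\mathcal H$. Let $\mathsf H(p,\tau)$ be the information on $W^\star$ in $p$ samples, $Y_\tau$ and the side information. Let $e(p,\tau)=\mathbb E\operatorname{Var}(U\mid x,\mathcal F)\le C$ for these observations. By (4), $\partial_\tau\mathsf H=e/2$.

Use a bar for the average over $[\tau,\tau+N]$ in the second argument. Then $\bar e$ is $O(1/N)$-Lipschitz in $\tau$. Lemma 5 and (4) give, respectively,
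$$\bar{\mathsf H}(p+1,\tau)-\bar{\mathsf H}(p,\tau)\le J_0+\kappa\bar e(p,\tau)+o(1),$$
$$\bar{\mathsf H}(p,\tau+2\kappa)-\bar{\mathsf H}(p,\tau)=\kappa\bar e(p,\tau)+o(1).$$
Hence $\bar{\mathsf H}(p+1,\tau)\le\bar{\mathsf H}(p,\tau+2\kappa)+J_0+o(1)$, uniformly in $p$ and $\tau$. Apply this $P$ times. The averaging changes $\mathsf H$ by $O(N)$ and the side information changes it by $o(NK)$, so
$$\mathsf I(N,P)\le PJ_0+I(W^\star;Y_{2\kappa P})+o(NK).\tag{7}$$

**Separating the hidden units.** The projection of $Y_{2\kappa P}$ on linear functions is an $N$-dimensional Gaussian channel with energy $O(NK)$. By the capacity bound, it carries $O(N\ln K)=o(NK)$ nats.

The orthogonal part is $\sum_k\pm\sqrt{2N\gamma_k}\,\psi_{w_k^\star}$ plus white noise, where $\gamma_k=\kappa PA_k^2/(NK)$. Expand its information by the chain rule over $k$. The rows $w^\star_k$ are independent, so revealing all the other rows can only increase the $k$-th term. Lemma 8 then bounds each term. The units with large $|A_k|$ are handled by the bound $C\gamma_k$ and the tail assumption on the readouts. Thus
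$$I(W^\star;Y_{2\kappa P})\le N\sum_kh(q_k)+\kappa PV_{\mathbf q}+o(NK).$$
Insert this in (7) and let $\varepsilon\to0$. We obtain
$$\mathsf I(N,P)\le\Lambda(N,P)+o(NK).\tag{8}$$

*Proof of Theorem 2(a).* Combine (5), (6) and (8). If $A_k\equiv1$, concavity gives $J(V_{\mathbf q})\ge\frac1K\sum_kJ(g(1)-g(q_k))$. The minimum defining $\Lambda$ is then attained at a constant vector. ∎

## D Overlaps and generalization error

*Proof of Theorem 2(b) and (c).* The function $\tilde\alpha\mapsto\min i$ is concave, so it is differentiable outside a countable set. At a point of differentiability, all minimizers have the same value of $J$, and hence of $h$. The minimizer is then unique.

**Overlaps.** Let $M$ be computed at $(N,P)$, and take $d=\lfloor\varepsilon N\rfloor$. Lemma 6, (6) and (8) give
$$d\,\mathbb E\operatorname{tr}h(M)\le\Lambda(N,P)-\Lambda(N-d,P)+o(NK)\le dK\,h(q')+o(NK),$$
where the constant $q'$ attains $\Lambda(N-d,P)$. By uniqueness, $q'\to q^*$ when $N\to\infty$ and then $\varepsilon\to0$. Comparing $P$ with $P-\lfloor\varepsilon P\rfloor$ in the same way bounds $\delta(N,P)$, because $\delta$ is nonincreasing in $p$. Thus
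$$\limsup\frac1K\mathbb E\operatorname{tr}h(M)\le h(q^*),\qquad\limsup\delta(N,P)\le J(V^*).\tag{9}$$

On the other hand, Lemma 7 and concavity give, for every realization,
$$\frac1K\operatorname{tr}h(M)+\tilde\alpha J(V_M)\ \ge\ \frac1K\sum_kh(q_k)+\tilde\alpha J(V_{\mathbf q})\ \ge\ \frac1K\sum_ki(q_k)\ \ge\ i(q^*).$$
By (9) and Lemma 5, all three gaps tend to zero in mean. The last gap gives $\frac1K\sum_k|q_k-q^*|\to0$ in probability. The first gap, Lemma 7 and the strict monotonicity of $J$ then give, in probability,
$$V_M\to V^*,\qquad\frac1K\|M^2-q^{*2}I\|_F^2\to0,\qquad\frac{c_1^2}K\mathbf 1^\top(I-M)\mathbf 1\to0 .$$
Since $M\succeq0$, it follows that $\|M-q^*I\|_F^2=o(K)$. The teacher and $W$ are distributed as two posterior samples. Part (c) therefore follows from Lemma 4 and $\|G-I\|\to0$.

**Gibbs error.** With the side information, part (b) follows from $V_M\to V^*$ and the last assertion of Lemma 5. It remains to remove the side information.

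Estimate (5) holds for any number of samples, so the proof of the second bound in (9) applies without side information. It gives $\limsup I(W^\star;y\mid x,\mathcal D)\le J(V^*)$. Since $\delta(N,P)\to J(V^*)$, the chain rule yields
$$I(\text{side information};\,y\mid x,\mathcal D)=I(W^\star;y\mid x,\mathcal D)-\delta(N,P)\to0 .$$
By Pinsker's inequality, the predictive laws of $y$ given $(x,\mathcal D)$ and given $(x,\mathcal F)$ have mean total variation distance $o(1)$.

Exchanging the teacher and the posterior sample shows that $\epsilon_{\rm Gibbs}=\mathbb E(f(F_{W^\star}(x))-y')^2$, where $y'$ is drawn from the predictive law. The same identity holds with side information. In both cases $y'$ has the marginal law of $y$. The squares are uniformly integrable, because $U$ converges with its second moment. The two Gibbs errors therefore have the same limit. ∎

## E Low temperature and unequal readouts

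*Proof of Proposition 3(a).* For the square loss, a Gaussian integral gives
$$\mathcal G_E^\infty=-\frac12\ln(1+\beta V)-\frac{\beta\,\mathbb E(t-\omega)^2}{2(1+\beta V)} .$$
Since $\sigma$ is even, $b_{r,r'}=0$, and $\Phi_\infty^{\rm RS}$ depends only on $(m_d,q_d,r)$. At fixed $r$, neither $\Sigma(m_d,q_d,r-q_d)$ nor the kernels have a linear term at $m_d=q_d=0$. At that point,
$$\Phi^{\rm RS}_\infty=\frac12\ln(2\pi er)-\frac{\beta\lambda r}2-\frac{\tilde\alpha}2\Big[\ln(1+\beta\rho r)+\frac{\beta(\rho+\Delta)}{1+\beta\rho r}\Big].$$
This tends to $-\infty$ as $r\to0$ and as $r\to\infty$, so its maximum over $r$ is a stationary point. The choice $r=\beta^{-1/2}$ shows that the maximum is at least $-C\sqrt\beta$.

For the true free entropy, use $\frac12(y_\mu-F)^2\ge\theta z_\mu(y_\mu-F)-\frac12\theta^2z_\mu^2$, where $z_\mu$ is the label noise and $\theta>0$. The minimization then splits over the hidden units:
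$$\mathbb E\min_W\Big[\mathcal L(W)-\frac\lambda4\|W\|_F^2\Big]\ge P\Big(\theta\sqrt\Delta-\frac{\theta^2}2\Big)-K\,\mathbb E\sup_w\Big[\frac\theta{\sqrt{NK}}\sum_\mu z_\mu\Big(|w\cdot x_\mu|-\sqrt{\tfrac2\pi}\,|w|\Big)-\frac\lambda4|w|^2\Big].$$
Bound the supremum by the sum of two suprema, one for each term in the inner parentheses, each with penalty $\lambda|w|^2/8$.

The Sudakov–Fernique inequality [18] states that, of two Gaussian processes with equal means, the one with larger increment variances has the larger expected supremum. Conditionally on the inputs, it allows us to replace $|w\cdot x_\mu|$ by $w\cdot x_\mu$. Since $\sup_w(a\cdot w-\lambda|w|^2/8)=2|a|^2/\lambda$, each of the two suprema has mean at most $2\theta^2P/(\lambda K)$.

The right side is thus at least $P[\theta\sqrt\Delta-\theta^2(\frac12+\frac4\lambda)]$, whose maximum over $\theta$ is $P\Delta/(2+16/\lambda)$. Integrating the remaining factor $e^{-\beta\lambda\|W\|_F^2/4}$ gives the stated bound. ∎

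*Proof of Proposition 3(b).* A student unit with zero readout is independent of the teacher, so its overlap tends to zero. An overlap matrix with constant diagonal therefore forces $m_d=0$. In (1), the linear terms contribute a nonnegative amount to $\mathbb E(t-s)^2$, since that contribution is a limit of variances. The predicted error is then at least $\Delta+g(1)$ for every $\tilde\alpha$.

The active units, however, form a network of width $K/2$ with unit readouts. By Theorem 2(b), the true Gibbs error tends to $\Delta+2V^*$, with $V^*$ computed at ratio $2\tilde\alpha$, outside a countable set of ratios. Comparing $i(q^*)$ with $i(q)$ for $q$ close to $1$ shows that $V^*\to0$ as $\tilde\alpha\to\infty$. The Gibbs error is $\Delta$ plus twice the mean posterior variance of the output, so it is nonincreasing in $P$. It is therefore eventually below $\Delta+g(1)/2$ for all large $\tilde\alpha$. ∎
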